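# Heterogeneous Gaussian Sensor Networks to Within One Round and a Polylogarithmic Factor, via Data Size Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets devices with unequal data sizes and unequal channels estimate a common model at a base station (BS). Existing designs tune powers and data sizes within uncoded transmission. We study the limit over all codes for estimating a Gaussian mean vector over a static Gaussian multiple-access channel, which is the Gaussian sensor network problem. A round is one channel use per coordinate.

For every network and every $T\ge1$, a block code with $T+1$ rounds and no downlink attains the cut-set bound for $T$ rounds, up to a factor in mean-squared error (MSE) that is polylogarithmic in that bound. The gap has no other dependence on the number of devices, their data sizes or their powers. At least one logarithmic factor is unavoidable.

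With a noiseless downlink, a data size selection problem determines the number of rounds needed for a given MSE, up to absolute multiplicative and additive constants and a factor of two in the MSE. An explicit linear code attains this number. Round-by-round uncoded aggregation does not, whatever powers and data sizes are assigned to the rounds.

**Index Terms:** Over-the-air computation, Gaussian sensor network, data size selection, cut-set bound, feedback.

## I. Introduction

In federated learning and in wireless sensing, a BS needs a statistic of data held by many devices. Over-the-air computation obtains it from the superposition of simultaneous transmissions. The main obstacle is heterogeneity, since a device with much data may have a weak channel.

Power control removes part of the resulting error [2], [3]. An et al. [1] added a second control, the amount of data that each device contributes. Requiring at least $S$ samples in total confines the aggregation weights to a capped simplex, and they minimize the error of one uncoded aggregation over this set. They close by proposing the method for estimating a mean from sensor observations.

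That optimization does not say how accurately the network can estimate the mean in a given time. It also does not say how $S$ should be chosen, or whether another code would do much better. For Gaussian data, these are questions about the sensor network of Gastpar [4] with arbitrary observation qualities, powers and bandwidth. We give an approximate solution for every such network. The capped simplex of [1], taken at all thresholds $S$ together, drives both the converse and the codes.

### A. Main Contributions

All results concern Gaussian mean estimation over a known static channel. Precision means the reciprocal of the MSE.

- **Duality between data size selection and cuts.** Either a group of devices can aggregate $S$ samples at a given signal-to-noise ratio (SNR), or a random cut revealing at most $S$ samples on average leaves at most that SNR (Lemma 2).
- **The cut-set bound within one round.** If the cut-set bound for $T\ge1$ rounds allows precision $N$, then $T+1$ rounds without a downlink give precision $N/\mathrm{polylog}\,N$. For bounded total SNR and integer $T$, the extra round is not needed (Theorem 1).
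- **Latency with a downlink.** A linear code attains an explicit converse with two extra rounds and constant factors in power and MSE, as the dimension grows (Theorem 2). This gives a formula for the latency up to constants (Corollary 1).
- **Limits of simpler methods.** On some networks, omitting the downlink multiplies the latency by $\Omega(\log N)$. On others, round-by-round uncoded aggregation multiplies it by $\Omega(\log\log N)$ (Theorem 3).

### B. Related Work

The designs in [1]–[3], and the over-the-air design for heterogeneous path loss in [5], optimize parameters of a fixed transmission format.

For the Gaussian sensor network, Gastpar and Vetterli [6] obtained scaling laws. Gastpar [4] proved that uncoded transmission is exactly optimal for one round in the symmetric case. Tian et al. [7] gave matching conditions under which it remains optimal. Wei et al. [8] compared particular schemes on inhomogeneous channels, and Jiang et al. [9] bounded the minimum energy of symmetric networks. Lapidoth and Tinguely [10] treated two correlated sources with feedback. For identical devices, Lee, Barnes and Özgür [11] and Jha [12] gave nearly matching bounds for estimation and optimization. We know of no earlier approximation that holds uniformly over heterogeneous networks of any size and over all bandwidth expansions.

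Several tools are borrowed. Averaging over cuts appears in feedback capacity bounds such as [13], and our random cut uses the Horvitz–Thompson estimator [14]. Random polynomial codes go back to Sourlas [15]. Fyodorov [16] studied their spherical version for one encoder by the replica method. Our linear code belongs to the family of Schalkwijk–Kailath [17] and Ozarow [18], and it uses Löwner's formula for rank-one updates [19].

### C. Paper Organization

Section II gives the model, and Section III gives the converse and the main results. Sections IV and V construct the codes without and with a downlink. Section VI treats simpler methods, and Section VII concludes. The lemmas are proved in the appendices. Auxiliary notation is local to each section and its appendices.

## II. System Model and Problem Formulation

Let $\theta\sim\mathcal N(0,I_d)$. Device $k\in\mathcal K=\{1,\dots,K\}$ holds $D_k$ samples from $\mathcal N(\theta,I_d)$. Their mean is the sufficient statistic

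$$V_k=\theta+W_k/\sqrt{D_k},\tag{1}$$

where the $W_k$ are standard Gaussian vectors, independent of each other and of $\theta$. Under squared loss, the local gradient at a model $w$ is $w-V_k$. We allow any real $D_k>0$, so (1) also describes a sensor with observation SNR $D_k$.

The uplink is used $n$ times:

$$Y_t=\sum_kX_{k,t}+Z_t,\qquad \sum_t\mathbb E X_{k,t}^2\le nP_k .\tag{2}$$

The $Z_t$ are independent standard Gaussians, independent of the data. The received SNR $P_k>0$ corresponds to $(h_kb_k^{\max}/\sigma)^2$ in [1].

Without a downlink, $X_{k,t}$ is any function of $V_k$. With a downlink, it may also depend on all earlier channel outputs. Independent shared randomness $U$ is allowed, although our codes do not need it. The BS outputs $\hat\theta$, with MSE $\Delta=\mathbb E\|\hat\theta-\theta\|^2/d$. Write

$$D(A)=\sum_{k\in A}D_k,\qquad P_\Sigma=\sum_kP_k,\qquad \rho_k=\sqrt{D_k/(1+D_k)}.$$

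**Problem 1.** Find the supremum of $1/\Delta$ over all $d$ and all codes with $n\le Td$.

We denote this supremum by $N_{\rm fb}(T)$ with a downlink and by $N_{\rm nf}(T)$ without one. The answer will involve the following problem.

**Problem 2.** For $S>0$, put $c_k(S)=\max(1,S/D_k)$ and find

$$\gamma(S)=\max_{\beta}\ \min_k\frac{P_k}{c_k(S)\beta_k^2}\quad\text{s.t.}\quad 0\le\beta_k\le \frac{D_k}{S},\quad\sum_k\beta_k=1.\tag{3}$$

Set $\gamma(S)=0$ if the constraints are infeasible.

These constraints are those of [1] with threshold $S_T=S$. The value $1/\gamma(S)$ is the least noise term in their objective when the misalignment must vanish and device $k$ sends a signal of variance $c_k(S)$ under its power limit. Define

$$\Phi(T)=\inf_{S>0}\,(1+S)\,(1+\gamma(S))^T.\tag{4}$$

## III. Structure of the Solution

### A. Converse Bounds

For $x_1,\dots,x_K\in\mathbb R^K$, let $x=\sum_kx_k$ and $\mathcal X_A=\operatorname{span}\{x_k:k\in A\}$. The cut-set bound is

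$$N_{\rm cs}(T)=\max_{\|x_k\|^2\le P_k}\ \min_{A\subseteq\mathcal K}\ (1+D(A))\big(1+\operatorname{dist}^2(x,\mathcal X_A)\big)^T.\tag{5}$$

The maximum exists because each distance is an infimum of continuous functions, hence upper semicontinuous. The first lemma is standard.

**Lemma 1.** $N_{\rm fb}(T)\le N_{\rm cs}(T)$ for all $T>0$.

*Proof:* See Appendix A.

**Lemma 2.** For every $\mathcal C\subseteq\mathcal K$ and $S,g>0$, at least one of the following holds.

(i) Some probability vector $\beta$ supported on $\mathcal C$ satisfies $\beta_k\le D_k/S$ and $g\,c_k(S)\beta_k^2\le P_k$ for all $k$.

(ii) Some random set $A\subseteq\mathcal C$ satisfies $\mathbb E D(A)\le S$ and, whenever $\|x_k\|^2\le P_k$ for all $k$,
$$\mathbb E\operatorname{dist}^2\Big(\sum_{k\in\mathcal C}x_k,\ \mathcal X_A\Big)\le g .$$

*Proof:* See Appendix B.

Take $\mathcal C=\mathcal K$ and $g>\gamma(S)$, so that (ii) holds. Average the logarithm of the cut value in (5) over $A$. Jensen's inequality gives $N_{\rm cs}(T)\le(1+S)(1+g)^T$. Therefore

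$$N_{\rm nf}(T)\le N_{\rm fb}(T)\le N_{\rm cs}(T)\le\Phi(T).\tag{6}$$

### B. Main Results

**Theorem 1.** There is an absolute constant $c>0$ such that every network satisfies the following, with $\bar N=N_{\rm cs}(T)$.

(a) For every real $T\ge1$,
$$N_{\rm nf}(T+1)\ge\frac{c\,\bar N}{(1+\ln\bar N)^{31}}.$$

(b) For $T=1$ and every real $T\ge2$,
$$N_{\rm nf}(T)\ge\frac{c\,\bar N}{(1+P_\Sigma)(1+\ln\bar N)^{31}}.$$

**Remark 1.** Consider any sequence of networks with bounded $P_\Sigma$, integer $T$ and $\bar N\to\infty$. By (6) and (b), the optimal MSE in decibels is asymptotic to the cut-set value, with or without a downlink.

**Theorem 2.** For every network and all integers $T,d\ge1$, there is a linear code with a downlink such that

$$n\le(T+2)\big(d+\ln\Phi(T)\big),\qquad \mathbb EX_{k,t}^2\le1700P_k\ \ \text{for all }k,t,\qquad \Delta\le\frac{252}{\Phi(T)}.$$

For $N>1$, let $T_{\rm fb}(N)=\inf\{T:N_{\rm fb}(T)\ge N\}$ be the latency under the original powers $P_k$. Define

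$$T_*(N)=\sup_{0<S<N-1}\frac{\ln\big(N/(1+S)\big)}{\ln(1+\gamma(S))}\in(0,\infty].\tag{7}$$

**Corollary 1.** There is an absolute constant $C$ such that, for every network, $N>1$ and $0<\varepsilon\le1$,

$$T_*(N)\le T_{\rm fb}(N)\le C\varepsilon^{-2}\max\{1,\ T_*((1+\varepsilon)N)\}.$$

## IV. Solution Without a Downlink (Theorem 1)

First consider (b) with $T=1$. Sending $\sqrt{P_k}\rho_kV_k$ gives precision at least $1+(\sum_k\sqrt{P_k}\rho_k)^2/(1+P_\Sigma)$. From (3),
$$\sqrt{\gamma(1)}\le\sum_k\sqrt{P_k/c_k(1)}\le\sqrt2\sum_k\sqrt{P_k}\rho_k .$$
Since $\bar N\le2(1+\gamma(1))$, the precision is at least $\bar N/(4(1+P_\Sigma))$.

For the other cases, set $(\tau,R)=(T+1,1)$ in (a) and $(\tau,R)=(T,1+P_\Sigma)$ in (b). Then $\tau\ge2$. Put

$$L=\ln\bar N,\qquad N=\frac{\bar N}{6e^{20}L^{13}R}.$$

Since $N_{\rm nf}\ge1$ and $c$ may be small, we can assume $L\ge200$ and $N>L^{18}$. It suffices to show $N_{\rm nf}(\tau)\ge N/L^{18}$.

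### A. Allocating Power to Layers

A *level* is an integer $j$ with $j_0\le j\le J$, where $j_0=\lceil16\ln L\rceil$ and $J=\lfloor\ln N\rfloor$. There are at most $L$ levels. Define

$$s_j=Ne^{-j}\ge1,\qquad G_j=e^{j/\tau}-1.\tag{8}$$

Thus $G_j$ is the SNR needed to pass from precision $s_j$ to precision $N$ in $\tau$ rounds.

A *layer* consists of an odd degree $m\ge1$ and amplitudes $a_1,\dots,a_K\ge0$. Its coherent amplitude is $\alpha=\sum_ka_k\rho_k^m$. For a finite family of layers, write $\sum_{\rm lay}$ for the sum over the family. For $\delta\in[0,4]$ and $r=1-\delta/2$, put

$$p(\delta)=\sum_{\rm lay}(1-r^m)^2\alpha^2,\qquad q(\delta)=\sum_{\rm lay}(1-r^{2m})\alpha^2 .$$

**Lemma 3.** There is a finite family of layers such that:

- (L1) $\sum_{\rm lay}a_k^2<P_k$ for every $k$.
- (L2) $\sum_{\rm lay}\sum_k a_k^2m/(1+D_k)\le1/(\tau L^2)$.
- (L3) $\sum_{\rm lay}m\alpha^2\le N/(\tau L^4)$.
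- (L4) $\max\{p(\delta),q(\delta)/4\}\ge(1+3/L)G_j$ for every level $j$ and every $\delta\in[L/s_j,4]$.

*Proof:* See Appendix C.

### B. Encoding and Decoding

Fix these layers, put $n=\lfloor\tau d\rfloor$, and let $d\to\infty$. For each layer and each $t$, independently draw a tensor $\Gamma_t$ of order $m$ with independent standard Gaussian entries. For a unit vector $u\in\mathbb R^d$, set $F_t(u)=\langle\Gamma_t,u^{\otimes m}\rangle$. Then $\mathbb EF_t(u)F_t(v)=\langle u,v\rangle^m$. Let $F=(F_1,\dots,F_n)$.

With $v_k=V_k/\|V_k\|$, device $k$ sends $X_k=\sum_{\rm lay}a_kF(v_k)$. It stays silent if $\|X_k\|^2>nP_k$. By (L1), this has vanishing probability.

Let $\mathcal U$ be a maximal set of unit vectors with pairwise distances at least $L/\sqrt N$. Put $f(u)=\sum_{\rm lay}\alpha F(u)$. The BS finds $\hat u\in\mathcal U$ minimizing $\|Y-f(u)\|$ and outputs $\sqrt d\,\hat u$.

### C. Error Analysis

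*Residual interference.* Let $u_*=\theta/\|\theta\|$, and let $u_0\in\mathcal U$ be nearest to it. Then $\|u_*-u_0\|^2\le L^2/N$. Write $Y=f(u_0)+E+Z$. Outside the silent event,
$$E=\Big[\sum_kX_k-f(u_*)\Big]+\big[f(u_*)-f(u_0)\big].$$
Given the data, each bracket has independent, identically distributed centered Gaussian entries.

In probability, $\langle v_k,u_*\rangle\to\rho_k$ and $\langle v_k,v_l\rangle\to\rho_k\rho_l$ for $k\ne l$. The entry variance of the first bracket therefore tends to $\sum_{\rm lay}\sum_ka_k^2(1-\rho_k^{2m})$. This is at most $1/(\tau L^2)$ by (L2). The entry variance of the second is at most $\sum_{\rm lay}m\alpha^2\|u_*-u_0\|^2\le1/(\tau L^2)$ by (L3). Hence, with probability tending to one,

$$\|E\|^2\le\frac{5n}{\tau L^2},\qquad\|Z\|^2\le n\Big(1+\frac1{\tau L}\Big).\tag{9}$$

Suppose $\hat u=u$, and write $f_u=f(u)-f(u_0)$. Minimality gives
$$\|f_u\|^2\le2\langle Z+E,f_u\rangle\le2\langle Z,f_u\rangle+\|f_u\|^2/L+L\|E\|^2 .$$
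With $\kappa=1-1/L$, this and (9) imply

$$\|Z-\kappa f_u\|^2\le n\Big(1+\frac6{\tau L}\Big).\tag{10}$$

*One wrong candidate.* Condition on $\theta$, on $Z$, and on $F(u_0)$ for every layer. Let $\delta=\|u-u_0\|^2$, $p'=\kappa^2p(\delta)$ and $q'=\kappa^2q(\delta)$. Then $Z-\kappa f_u$ is Gaussian with covariance $q'I_n$ and mean
$$y=Z+\kappa\sum_{\rm lay}\alpha(1-r^m)F(u_0).$$
The Gram matrix of $Z$ and the finitely many vectors $F(u_0)$, divided by $n$, tends to the identity. So, on an event of probability tending to one, $\|y\|^2\ge n(1+p'-o(1))$ uniformly in $u$.

For $0<\lambda\le1$,
$$\mathbb E\,e^{-\lambda\|Z-\kappa f_u\|^2/2}=(1+\lambda q')^{-n/2}\exp\Big(-\frac{\lambda\|y\|^2}{2(1+\lambda q')}\Big).$$
By Markov's inequality, (10) has conditional probability at most

$$\exp\Big\{-\frac n2\Big[\ln(1+\lambda q')+\frac{\lambda p'-\lambda^2q'}{1+\lambda q'}-\frac6{\tau L}-o(1)\Big]\Big\}.\tag{11}$$

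Since $z\ge\ln(1+z)$, the first two terms in the bracket sum to at least $\ln(1+\lambda p'+\lambda(1-\lambda)q')$. Suppose $\delta\ge L/s_j$. By (L4) and $\kappa^2(1+3/L)\ge1$, one of $\lambda=1$ and $\lambda=1/2$ makes this at least $\ln(1+G_j)=j/\tau$. Thus (11) is at most $e^{-d(j-1)/2}$ for large $d$.

*All wrong candidates.* The shells $L/s_j\le\delta<L/s_{j+1}$, for $j_0\le j<J$, cover all candidates with $\delta\ge L/s_{j_0}$, because $L/s_J>4$. Comparing volumes, shell $j$ contains at most
$$\big(1+2\sqrt{e^{j+1}/L}\big)^d\le(9e^{j+1}/L)^{d/2}$$
points of $\mathcal U$. The union bound over all shells is at most $L(9e^2/L)^{d/2}$, which tends to zero.

With probability tending to one, therefore,
$$\|\hat u-u_*\|^2\le\big(\sqrt{L/s_{j_0}}+L/\sqrt N\big)^2\le4L^{17}/N .$$
Always $\|\hat u-u_*\|\le2$, and $\|\theta\|/\sqrt d\to1$ in mean square. So the MSE averaged over the tensors is below $L^{18}/N$ for large $d$. The power limits hold for every realization of the tensors, so we may fix one that does no worse than the average. This proves Theorem 1. ∎

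## V. Solution With a Downlink (Theorem 2)

If $\Phi(T)\le252$, no transmission is needed. Otherwise put

$$N=\Phi(T)/2,\qquad\tau=T+2,\qquad g_i=9^i/T,\qquad S_i=N(1+g_i)^{-T}\quad(i\ge0).$$

Then $S_0\ge N/e\ge1$. Let $M$ be the last index with $S_M\ge1$.

The code keeps different directions of $\mathbb R^d$ at different precisions. One channel use then serves several data thresholds $S_i$ at once.

### A. Aggregation Weights and Probing Vectors

**Lemma 4.** There are probability vectors $(\beta_{ki})_{k\in\mathcal K}$, for $0\le i\le M$, such that for all $k$ and $i$,

$$\sum_{l}g_l\beta_{kl}^2\le4P_k,\qquad \frac{g_iS_i\beta_{ki}^2}{D_k}\le4P_k,\qquad\sum_{k'}\frac{\beta_{k'i}^2}{D_{k'}}\le\frac2{S_i}.\tag{12}$$

*Proof:* See Appendix D.

**Lemma 5.** Let $b=\lfloor\ln N\rfloor-1$ and $n=\tau(d+b-1)$. There are $w_0,\dots,w_{n-1}\in\mathbb R^d$ such that the matrices $\Lambda_t=I+\sum_{r<t}w_rw_r^\top$ satisfy $\Lambda_n=e^bI$. Moreover, $Q_t(s)=w_t^\top(\Lambda_t+sI)^{-1}w_t$ satisfies

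$$1+Q_t(s)\le\Big(\frac{N+s}{1+s}\Big)^{1/\tau}\qquad\text{for all }s\ge0 .\tag{13}$$

*Proof:* See Appendix E.

### B. Splitting the Probing Vectors

Let $\sigma_i=9^{-i}S_i/(1+g_i)$ for $1\le i\le M$, and let $\sigma_{M+1}=0$. Define
$$\psi_0=1,\qquad\psi_i(\lambda)=\frac{\sigma_i}{\lambda+\sigma_i}\ \ (i\ge1),\qquad\varphi_i=\psi_i-\psi_{i+1}.$$
The functions $\varphi_0,\dots,\varphi_M$ are nonnegative on $(0,\infty)$ and sum to one.

For $1\le i\le M$, the arithmetic–geometric mean inequality gives
$$1+N/\sigma_i\le(1+Tg_i)(1+g_i)^{T+1}\le(1+2g_i)^\tau .$$
Also $N<(1+g_{M+1})^T$. Hence (13) gives

$$Q_t(\sigma_i)\le2g_i\qquad(1\le i\le M+1).\tag{14}$$

We deduce that, for $0\le i\le M$,

$$w_t^\top\varphi_i(\Lambda_t)\Lambda_t^{-1}w_t\le18g_i,\qquad\|\varphi_i(\Lambda_t)w_t\|^2\le3\cdot9^{-i}g_iS_i.\tag{15}$$

The first bound follows from $\varphi_i(\lambda)/\lambda\le1/(\lambda+\sigma_{i+1})$ and (14). For $i\ge1$, the second follows from $\varphi_i^2\le\psi_i$ and (14). For $i=0$, letting $s\to\infty$ in (13) gives $\|w_t\|^2\le N/\tau\le3g_0S_0$.

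Let $H_i$ be the $d\times n$ matrix with columns $\psi_i(\Lambda_t)w_t$. The Sherman–Morrison identity reads
$$(\Lambda_t+sI)^{-1}w_tw_t^\top(\Lambda_t+sI)^{-1}=(1+Q_t(s))\big[(\Lambda_t+sI)^{-1}-(\Lambda_{t+1}+sI)^{-1}\big].$$
Take $s=\sigma_i$ with $1\le i\le M$, apply (14), and sum over $t$. This gives

$$\|H_i\|_{\rm op}^2\le\sigma_i(1+2g_i)\le2\cdot9^{-i}S_i.\tag{16}$$

The final bound also holds for $i=0$, since $\|H_0\|_{\rm op}^2\le e^b\le N/e\le S_0$. Finally, $H_{M+1}=0$.

### C. The Code and Its Performance

Number the channel uses from zero and start from $\hat\theta_0=0$. With $f_{k,t}=\sum_i\beta_{ki}\varphi_i(\Lambda_t)w_t$, the code is

$$X_{k,t}=\langle f_{k,t},V_k-\hat\theta_t\rangle,\qquad\hat\theta_{t+1}=\hat\theta_t+\Lambda_{t+1}^{-1}w_tY_t.\tag{17}$$

Each device thus sends a linear function of its local gradient at the current model.

Since $\sum_kf_{k,t}=w_t$, we have $Y_t=\langle w_t,\theta-\hat\theta_t\rangle+\xi_t+Z_t$, where
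$$\xi=\sum_i(H_i-H_{i+1})^\top\eta_i,\qquad\eta_i=\sum_k\beta_{ki}(V_k-\theta).$$
By (12), $\operatorname{Cov}\eta_i\preceq(2/S_i)I$. By (16), the projection of $\xi$ on any unit vector has standard deviation at most
$$\sum_i\tfrac43\,3^{-i}\sqrt{2S_i}\,\sqrt{2/S_i}\le4 .$$
So $\operatorname{Cov}(\xi+Z)\preceq17I$, even though the same data are reused at every time.

Induction on (17) gives $\Lambda_t(\theta-\hat\theta_t)=\theta-\sum_{r<t}w_r(\xi_r+Z_r)$. Consequently
$$\operatorname{Cov}(\theta-\hat\theta_t)\preceq17\Lambda_t^{-1}.$$
At $t=n$, this gives $\Delta\le17e^{-b}\le17e^2/N\le252/\Phi(T)$.

For the power, convexity gives $(\sum_i\beta_{ki}\varphi_i)^2\le\sum_i\beta_{ki}^2\varphi_i$. Then (12) and (15) yield
$$f_{k,t}^\top\Lambda_t^{-1}f_{k,t}\le72P_k,\qquad\|f_{k,t}\|/\sqrt{D_k}\le\sum_i3^{-i}\sqrt{12P_k}\le\sqrt{27P_k}.$$
By the triangle inequality, $\mathbb EX_{k,t}^2\le(\sqrt{17\cdot72}+\sqrt{27})^2P_k<1700P_k$. This proves Theorem 2. ∎

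**Remark 2.** Only second moments were used. The guarantee holds whenever $\mathbb E\theta\theta^\top\preceq I$ and the errors $V_k-\theta$ are centered, uncorrelated with each other and with $\theta$, and have covariance at most $I/D_k$.

### D. Proof of Corollary 1

We have $\Phi(T)\ge N$ exactly when $T\ge T_*(N)$. So (6) gives the lower bound.

For the upper bound, let $T=\lceil\max\{1,T_*((1+\varepsilon)N)\}\rceil$, assumed finite, and take $d\ge\ln\Phi(T)$. Run Theorem 2, repeating each symbol 1700 times with its amplitude divided by $\sqrt{1700}$. This respects the original powers, takes $O(T)$ rounds, and gives an estimate $\hat\theta$ with MSE at most $252/((1+\varepsilon)N)$.

Define $S$ by $1+S=(1+\varepsilon/2)N$. By (4),
$$\gamma(S)\ge\frac1T\ln\frac{1+\varepsilon}{1+\varepsilon/2}\ge\frac\varepsilon{4T}.$$
Take $\beta$ optimal in (3). Device $k$ now sends $\frac1{17}\sqrt{S\gamma(S)}\,\beta_k(V_k-\hat\theta)$ in each of $\lceil2312T/\varepsilon^2\rceil$ rounds. Its power is at most $P_k(\sqrt{252}+1)^2/289\le P_k$.

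The BS averages these rounds, rescales, and adds $\hat\theta$. It obtains $\theta$ plus independent Gaussian noise. The data contribute variance $\sum_k\beta_k^2/D_k\le1/S$, and the channel contributes at most $\varepsilon/(2S)$. The posterior precision is therefore at least $1+S/(1+\varepsilon/2)\ge N$. ∎

## VI. Comparison With Simpler Methods

Call a code *round-by-round uncoded* if in round $t$ device $k$ sends the vector
$$\alpha_{k,t}V_k+\zeta_{k,t}+o_{k,t}.$$
Here the scalars $\alpha_{k,t}$ are fixed in advance, the family $\zeta$ is independent of $(\theta,W,Z)$, and $o_{k,t}$ is any function of the outputs of earlier rounds. A subsample mean equals $V_k$ plus such independent noise. The class therefore contains the method of [1], with any powers and data sizes assigned to each round.

**Theorem 3.** There is an absolute constant $T_0$ with the following properties.

(a) For every integer $L\ge1$ and $N=16^L$, some network has $N_{\rm fb}(T_0)\ge N/2$, while $N_{\rm nf}(T)\le31TN/L$ for $1\le T\le L$.

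(b) For every positive multiple $J$ of 4 and $N=\exp(4^J)$, some network has $N_{\rm fb}(T_0)\ge N/6$, while every round-by-round uncoded code with at most $J/4$ rounds has precision at most $Ne^{-\sqrt{\ln N}}$.

*Proof of (a):* For $\ell=1,\dots,L$, let class $\ell$ have $N$ devices with $D_k=4^\ell$ and $P_k=1/(L^24^\ell N)$. Then $P_\Sigma\le1/(3L^2)$. Uniform weights give $\gamma(S)\ge N/\max(\sqrt N,S)$ for $S\le N$. Hence $\Phi(2)\ge N$, and Corollary 1 gives the first claim.

Now take a code without a downlink, and let $X=\sum_kX_k\in\mathbb R^n$. Reveal $\theta'=\theta+W'/\sqrt s$ to the BS, where $W'$ is an independent standard Gaussian vector. As in Appendix A,
$$1/\Delta\le(1+s)(1+v)^T,\qquad v=\tfrac1n\,\mathbb E\big\|X-\mathbb E[X\mid\theta',U]\big\|^2 .$$
Given $(\theta,U)$, the inputs are independent. So $X-\mathbb E[X\mid\theta,U]$ contributes at most $P_\Sigma$ to $v$.

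Given $U$, expand $X_k$ in Hermite polynomials of $\rho_kV_k$. Let $\sqrt n\,a_{km}$ be the $L^2$ norm of its degree-$m$ part, with $U$ included in the expectation. Let $b_{\ell m}$ be the sum of $a_{km}$ over class $\ell$. Minkowski's inequality gives $\sum_mb_{\ell m}^2\le N/(L^24^\ell)$.

By Mehler's formula, conditional expectation between standard Gaussian vectors of correlation $\rho$ multiplies the degree-$m$ part by $\rho^m$. Write $\rho_{(\ell)}$ for the value of $\rho_k$ in class $\ell$. Since $1-(s/(1+s))^m\le m/(1+s)$,
$$v\le P_\Sigma+\frac1{1+s}\sum_{m\ge1}m\Big(\sum_\ell\rho_{(\ell)}^mb_{\ell m}\Big)^2 .$$

With $y_\ell=m4^{-\ell}$,
$$\sum_\ell m4^{-\ell}\rho_{(\ell)}^{2m}\le\sum_\ell y_\ell e^{-y_\ell/2}\le\sum_\ell\min(y_\ell,8/y_\ell)\le8 .$$
Cauchy–Schwarz now bounds the sum over $m$ by $8\sum_{\ell,m}4^\ell b_{\ell m}^2\le8N/L$. Choosing $1+s=8TN/L$ gives $1/\Delta\le8e^{4/3}TN/L\le31TN/L$.

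*Proof of (b):* Index the devices by $k=0,\dots,J-1$, with $D_k=N\exp(-4^k)$ and $P_k=\exp(4^{k+1})$. For $S\le D_0=N/e$, take the largest $k$ with $D_k\ge S$. Then $\gamma(S)\ge P_k$ and $1+S\ge N/P_k$. So $\Phi(1)\ge N/e$, and Corollary 1 gives the first claim.

Consider an uncoded code with $T\le J/4$ rounds, and let $A_t=\{k>J-2t\}$. Condition on $\zeta$, the outputs of the first $t$ rounds, $V_k$ for $k\in A_t$, and $W_k$ for $k\notin A_t$. Then $\theta$ is Gaussian with precision
$$\nu_t=1+D(A_t)+\sum_{r\le t}\Big(\sum_{k\notin A_t}\alpha_{k,r}\Big)^2 .$$
For $k\notin A_{r-1}$, the input in round $r$ is $\alpha_{k,r}\theta$ plus a term fixed by the conditioning at time $r-1$. The power limit thus gives $\alpha_{k,r}^2\le TP_k\nu_{r-1}$.

We show by induction that $\nu_t\le N\exp(-4^{J-2t})$. This holds for $\nu_0=1$. For $1\le t\le T$, put $z=4^{J-2t}\ge2^J$. Then $\nu_{r-1}\le Ne^{-16z}$ for $r\le t$, and $P_k\le e^{4z}$ for $k\notin A_t$. Therefore
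$$\nu_t\le(J+1)Ne^{-4z}+J^4Ne^{-12z}\le Ne^{-z}.$$
The precision of the code is at most $\nu_T\le N\exp(-2^J)$. ∎

**Remark 3.** In (a), $N/2\le N_{\rm cs}(T_0)\le1+D(\mathcal K)\le2N^{3/2}$. Hence $N_{\rm nf}(T_0+1)=O\big(N_{\rm cs}(T_0)/\ln N_{\rm cs}(T_0)\big)$. The exponent 31 in Theorem 1 cannot be replaced by any number below 1.

## VII. Conclusion and Further Discussion

For every Gaussian sensor network and every $T\ge1$, the cut-set bound is achievable without feedback within one round and a polylogarithmic factor. With feedback, the data size selection curve $\gamma(S)$ gives the latency through (7), in the sense of Corollary 1. Both codes superpose many data thresholds, where [1] fixes a single one.

The constants are large and were not optimized. The code of Theorem 1 needs a dimension that depends on the network, and its decoder is exhaustive. The code of Theorem 2 needs noiseless feedback after each channel use. We have not determined whether the extra round is necessary at high total SNR, or where the best logarithmic exponent lies between 1 and 31. Fewer than one round, time-varying fading and general loss functions are outside our achievability results.

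## Appendix A: Proof of Lemma 1

Given a code, choose $x_k\in\mathbb R^K$ with $\langle x_k,x_l\rangle=\frac1n\sum_t\mathbb EX_{k,t}X_{l,t}$. Fix $A$. Given $V_A$, the vector $\theta$ is Gaussian with precision $1+D(A)$. The maximum entropy bound gives
$$I(\theta;Y\mid V_A,U)\ge-\tfrac d2\ln\big((1+D(A))\Delta\big).$$

The inputs $X_{k,t}$ for $k\in A$ are determined by $V_A$, $U$ and the earlier outputs. So, for any real numbers $\mu_k$,
$$\begin{aligned}I(\theta;Y\mid V_A,U)&\le\sum_t\Big[h\Big(Y_t-\sum_{k\in A}\mu_kX_{k,t}\Big)-h(Z_t)\Big]\\&\le\frac n2\ln\Big(1+\Big\|x-\sum_{k\in A}\mu_kx_k\Big\|^2\Big).\end{aligned}$$
The last step uses maximum entropy and concavity. Minimize over $\mu$ and use $n\le Td$. ∎

## Appendix B: Proof of Lemma 2

Let $u_k=\min\{D_k/S,\sqrt{P_k/(gc_k(S))}\}$. If $\sum_{\mathcal C}u_k\ge1$, normalizing $u$ on $\mathcal C$ gives (i).

Otherwise, split $\mathcal C$ into $\mathcal H=\{k:D_k>S\}$ and $\mathcal L=\{k:D_k\le S\}$. Include each $k\in\mathcal L$ in $A$ independently with probability $p_k=Su_k/D_k\in(0,1]$. Then $\mathbb ED(A)=S\sum_{\mathcal L}u_k\le S$.

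For $k\in\mathcal H$ we have $u_k<1<D_k/S$, so $P_k=gu_k^2$. For $k\in\mathcal L$ with $p_k<1$, we have $P_k=gc_k(S)u_k^2=gu_kp_k$.

The vector $\sum_{k\in A}x_k/p_k$ lies in $\mathcal X_A$ and has mean $\sum_{\mathcal L}x_k$. Its mean squared distance from $\sum_{\mathcal C}x_k$ is
$$\Big\|\sum_{\mathcal H}x_k\Big\|^2+\sum_{\mathcal L}\Big(\frac1{p_k}-1\Big)\|x_k\|^2\le g\Big(\sum_{\mathcal H}u_k\Big)^2+g\sum_{\mathcal L}u_k\le g .\qquad∎$$

## Appendix C: Proof of Lemma 3

For each level, put
$$z_j=\min(G_j,P_\Sigma),\qquad S_j=L^5s_j(1+z_j),\qquad\mathcal C_j=\{k:D_k\le S_j\}.$$
Since $\tau\ge2$ and $G_j/(1+G_j)\le j/\tau\le L/\tau$,

$$S_{j+1}\le e^{-1/2}S_j,\qquad\frac{z_js_j}{S_j}\le\frac1{\tau L^4},\qquad G_js_j\le\frac{LN}\tau e^{-j/2}.\tag{18}$$

We also use $r^m\le e^{-m\delta/2}$, which holds because $m$ is odd.

Apply Lemma 2 to $\mathcal C_j$ with $S=L^8S_j$ and $g=G_j/L^3$. Call the level *type I* if (i) holds, and *type II* otherwise.

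**Step 1: Layers for type I levels.** Alternative (i) gives a probability vector $\beta$ on $\mathcal C_j$ with

$$\beta_k\le\frac{D_k}{L^8S_j},\qquad\frac{L^5G_jS_j\beta_k^2}{D_k}\le P_k.\tag{19}$$

Group the devices of $\mathcal C_j$ by the largest power of 3 not exceeding $\min(1+D_k,s_j)$. There are at most $L$ groups, so one of them has $\beta$-weight at least $1/L$. Let $m$ be its power of 3.

Create one layer of degree $m$, supported on this group, with
$$a_k=B\beta_k\rho_k^{-m},\qquad B^2=10L^2G_js_j/m .$$
Then $B/L\le\alpha\le B$, so $m\alpha^2\le10L^2G_js_j$.

Since $m\le1+D_k$, we have $\rho_k^{2m}\ge\rho_k^2/e$. With (19), this gives
$$\frac{a_k^2m}{1+D_k}\le\frac{10eL^2G_js_j\beta_k^2}{D_k}\le\frac{28}{L^3}\,\frac{s_j}{S_j}\min(P_k,G_j\beta_k).$$
The layer thus contributes at most $z_js_j/S_j$ to (L2). Also
$$s_j(1+D_k)/m\le3\max(s_j,1+D_k)\le6S_j,$$
so $a_k^2\le168P_k/L^3\le P_k/L^2$.

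For $\delta\ge L/s_j$, we have $1-r^m\ge1-e^{-m/s_j}\ge m/(2s_j)$. Hence $p(\delta)+q(\delta)\ge2(1-r^m)\alpha^2\ge10G_j$. It follows that $\max(p,q/4)\ge2G_j$, which gives (L4) at this level.

**Step 2: Power available at type II levels.** In this step and the next, the indices $i,j,l$ range over type II levels, and $j^-$ is the preceding type II level. Fix vectors $x_k$ attaining (5).

In alternative (ii), the two quantities divided by their bounds have a sum of expectation at most 2. So there are sets $A_j$ with

$$D(A_j)\le2L^8S_j,\qquad\operatorname{dist}^2\Big(\sum_{\mathcal C_j}x_k,\mathcal X_{A_j}\Big)\le2G_j/L^3.\tag{20}$$

Let $B_j=\bigcup_{i\ge j}A_i$. By (18),
$$1+D(B_j)\le6L^8S_j=\bar Ne^{-20-j}(1+z_j)/R\le\bar Ne^{-20-jT/\tau}.$$
The last step uses $1+z_j\le e^{j/\tau}$ in case (a) and $1+z_j\le R$ in case (b). The cut $B_j$ in (5) therefore gives

$$\operatorname{dist}^2(x,\mathcal X_{B_j})\ge e^{(j+20)/\tau}-1\ge(1+G_j)^{1+20/L}-1\ge(1+20/L)G_j.\tag{21}$$

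Let $y_l$ be the projection of $x$ on $\mathcal X_{B_{l^-}}\cap\mathcal X_{B_l}^\perp$. For the smallest $l$, read $\mathcal X_{B_{l^-}}$ as $\mathbb R^K$. These subspaces are mutually orthogonal, and $\sum_{l\le j}\|y_l\|^2=\operatorname{dist}^2(x,\mathcal X_{B_j})$.

Put $e_l=y_l/\|y_l\|$, or $e_l=0$ if $y_l=0$. Define
$$\omega_l=\Big(\sum_{k\notin\mathcal C_l}|\langle x_k,e_l\rangle|\Big)^2,\qquad\Omega_j=\sum_{l\le j}\omega_l .$$
We have $\langle x,e_l\rangle=\|y_l\|$ and $e_l\perp\mathcal X_{A_l}$. So (20) gives $\|y_l\|\le\sqrt{\omega_l}+\sqrt{2G_l/L^3}$. Minkowski's inequality and (21) then give
$$\sqrt{\Omega_j}\ge\big(\sqrt{1+20/L}-\sqrt2/L\big)\sqrt{G_j}\ge\sqrt{\chi G_j},\qquad\chi=1+10/L .$$

**Step 3: Layers for type II levels.** Let $\pi_{jl}$ be the length of $[\chi G_{j^-},\chi G_j]\cap[\Omega_{l^-},\Omega_l]$, where a left endpoint is zero if there is no preceding level. Since $\Omega_j\ge\chi G_j$,
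$$\pi_{jl}=0\ \text{ for }l>j,\qquad\sum_l\pi_{jl}=\chi(G_j-G_{j^-}),\qquad\sum_j\pi_{jl}\le\omega_l .$$

For each pair with $\pi_{jl}>0$, create a layer and assign it to level $j$. Its degree $m$ is the largest power of 3 not exceeding $s_j$. Its amplitudes vanish on $\mathcal C_l$, and otherwise equal
$$a_k=(1-1/L)\,|\langle x_k,e_l\rangle|\sqrt{\pi_{jl}/\omega_l}.$$

Participating devices have $D_k>S_l\ge S_j$, so $m/(1+D_k)\le s_j/S_j\le L^{-5}$. Thus $\rho_k^m\ge1-1/L$, and
$$(1-1/L)^4\pi_{jl}\le\alpha^2\le\pi_{jl},\qquad\sum_ka_k^2\le\pi_{jl}.$$

By Bessel's inequality, all type II layers together use at most $(1-1/L)^2P_k$ of the power of device $k$. The layers of level $j$ therefore have total power at most $\min(P_\Sigma,2G_j)\le2z_j$. They contribute at most $2z_js_j/S_j$ to (L2) and at most $2G_js_j$ to (L3).

Let $\delta\ge L/s_j$. Every layer of a level $i\le j$ has $m\ge s_j/3$, so $r^m\le e^{-L/6}\le1/L$. Hence
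$$p(\delta)\ge(1-1/L)^6\chi G_j\ge(1+3/L)G_j,$$
which gives (L4).

**Step 4: Totals.** Device $k$ uses power at most $((1-1/L)^2+1/L)P_k<P_k$, which is (L1). By (18), the sum in (L2) is at most $2/(\tau L^3)$. The sum in (L3) is at most
$$\frac{10L^3N}\tau\sum_{j\ge j_0}e^{-j/2}\le\frac{26N}{\tau L^5}\le\frac N{\tau L^4}.\qquad∎$$

## Appendix D: Proof of Lemma 4

For $i\le M$, we have $2N=\Phi(T)\le2S_i(1+\gamma(S_i))^T$, so $\gamma(S_i)\ge g_i$. Multiply an optimizer of (3) at $S_i$ by $\sqrt{g_i}$. This gives numbers $u_{ki}\ge0$ with
$$\sum_ku_{ki}=\sqrt{g_i},\qquad c_k(S_i)u_{ki}^2\le P_k,\qquad u_{ki}\le\sqrt{g_i}\,D_k/S_i .$$

Put $\tilde u_{ki}=(u_{ki}-\max_{l<i}u_{kl})_+$, with an empty maximum equal to zero. Then
$$\sum_i\tilde u_{ki}=\max_iu_{ki}\le\sqrt{P_k},\qquad\sum_k\tilde u_{ki}\ge\sqrt{g_i}-\sum_{l<i}\sqrt{g_l}\ge\sqrt{g_i}/2 .$$
Define $\beta_{ki}=\tilde u_{ki}/\sum_{k'}\tilde u_{k'i}$. Then $\sqrt{g_i}\,\beta_{ki}\le2\tilde u_{ki}\le2u_{ki}$. This gives the first two bounds in (12). It also gives $\beta_{ki}\le2D_k/S_i$, which implies the third. ∎

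## Appendix E: Proof of Lemma 5

Let $a_l=e^{l/\tau}$. We arrange that eigenvalue number $i\in\{0,\dots,d-1\}$ of $\Lambda_t$ equals $a_l$, where $l$ is $t-i\tau$ clipped to $[0,b\tau]$. This gives $\Lambda_0=I$ and $\Lambda_n=e^bI$.

The eigenvalues that must move at time $t$ go from $a_l$ to $a_{l+1}$, for distinct $l\in[0,b\tau)$ congruent to $t$ modulo $\tau$. Their old values $\lambda_j$ and new values $\mu_j$ therefore interlace: $\lambda_1<\mu_1<\lambda_2<\cdots$.

Choose $w_t$ in the span of corresponding orthonormal eigenvectors, with squared components
$$z_j^2=\frac{\prod_i(\mu_i-\lambda_j)}{\prod_{i\ne j}(\lambda_i-\lambda_j)}>0 .$$
Partial fractions give
$$\frac{\det(\Lambda_{t+1}+sI)}{\det(\Lambda_t+sI)}=1+Q_t(s)=1+\sum_j\frac{z_j^2}{\lambda_j+s}=\prod_j\frac{\mu_j+s}{\lambda_j+s}.$$
So $\Lambda_{t+1}$ has the required spectrum.

The numbers $\ln\frac{a_{l+1}+s}{a_l+s}$ are positive and nondecreasing in $l$. Each is at most the average of the $\tau$ consecutive numbers starting with it. For the moving indices, these blocks are disjoint and lie in $[0,(b+1)\tau)$. Hence
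$$\ln(1+Q_t(s))\le\frac1\tau\ln\frac{e^{b+1}+s}{1+s}.$$
Since $e^{b+1}\le N$, this proves (13). ∎
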